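\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\LG}{\mathbb L^0_{\mathcal G}}
\newcommand{\w}{\mathsf w}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}

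\title[Stopping games with partially observed common noise]{Approximate and Generic Strong Equilibria in Mean-Field Games of Optimal Stopping with Partially Observed Brownian Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite-horizon mean-field games of optimal stopping in which agents observe a Brownian common noise through private diffusion signals. The signals have bounded Lipschitz volatilities and uniformly non-degenerate private noise. Their drift must be removable by Girsanov's theorem; it may depend on hidden factors and, boundedly and continuously, on the fraction of agents who have stopped. We prove that for every continuous square-integrable reward and every $\varepsilon>0$ there is a strong randomized $\varepsilon$-equilibrium. No monotonicity, smallness or discreteness is required. If there is no public signal and the drift is bounded and exogenous, a comeagre set of rewards admits exact strong equilibria without randomization. The condition on the drift cannot be dropped: in a linear model with drift $t^{-\alpha}B_t$, $\varepsilon$-equilibria always exist for $\alpha<1$, whereas for $\alpha=1$ a Fredholm index rules them out, for small $\varepsilon$, on a non-empty open set of rewards.
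\end{abstract}

\maketitle

\noindent\textbf{Keywords}: mean-field game of optimal stopping, common noise, partial information, strong equilibrium, Wiener chaos

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 60G40, 91A55, 60G35

\section{Introduction}

Mean-field games, which go back to \cite{HMC} and \cite{LL}, describe large populations in which each agent reacts to the distribution of the choices of the others; see \cite{CD}. If some shocks hit everybody, this distribution is random. An equilibrium is called strong when the distribution is a function of those shocks, the common noise.

In games of optimal stopping the agents often do not see the common noise. In the bank-run model of Carmona, Delarue and Lacker \cite{CDL17}, for instance, the assets of the bank follow a process $B$, and a depositor observes only $B+\sigma W$, with $W$ a private noise. Under such partial information, equilibria are obtained in \cite{CDL17} for rewards with strategic complementarities. For general continuous rewards, that paper finds weak equilibria, under full information. Ferrari and Pajola \cite{FP}, building on He, Tan and Zou \cite{HTZ}, obtain strong randomized equilibria for continuous rewards and an arbitrary filtration. Their common noise must be generated by a countable partition, so it cannot be Brownian.

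This paper asks what remains true for a Brownian common noise that is only partially observed. The question is delicate even for $\varepsilon$-equilibria. One can replace the noise by a finite approximation and solve the resulting game. The solution, however, may depend on the finest scale of the approximation, and then it need not be close to an equilibrium of the original game. Indeed, Simon and Tomkowicz \cite{ST} constructed a Bayesian game, played on a Cantor set, that has no measurable $\varepsilon$-equilibrium for small $\varepsilon$.

Our main result, Theorem \ref{thm:main}, shows that this cannot happen in the standard model of nonlinear filtering with correlated noises. Each agent knows her type, a public Brownian motion, and a diffusion driven by the unobserved common noise and by her private noise. The volatilities are bounded and Lipschitz, and the private one is uniformly non-degenerate. The drift may depend on arbitrary hidden factors, provided that Girsanov's theorem removes it. It may also contain a bounded continuous function of the fraction of agents who have stopped, so that agents learn from each other. On a finite horizon, we prove that \emph{every} square-integrable reward that is continuous in time and in the realized distribution of stopping times admits strong randomized $\varepsilon$-equilibria for all $\varepsilon>0$.

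The proof replaces compactness by a property of the information alone, which we call a coarsening. It consists of finite approximations of the common noise and approximations of the signal that are asymptotically mapped into each other by conditional expectations. Given a coarsening, Brouwer's theorem produces approximate fixed points of a smoothed best response. To construct one, we prove that the correlation between a function of the common noise and a function of the signal depends continuously on the instantaneous correlation process, uniformly over all bounded measurable functions (Lemma \ref{lem:cut}). This holds although the joint laws being compared are typically mutually singular.

Two further results complete the picture. First, suppose that there is no public Brownian motion and that the drift is bounded and independent of the population. Then exact strong equilibria, in non-randomized stopping times, exist for a comeagre set of rewards (Theorem \ref{thm:generic}). The reason is that private Brownian noise stops the spread of deviations from rare events, the mechanism behind the fragility of equilibria in \cite{KM}. We do not claim exact existence for every reward. Second, the condition on the drift cannot be dropped. For a family of linear signals with drift $t^{-\alpha}B_t$, $\alpha\in[0,1]$, the conclusion of Theorem \ref{thm:main} holds if and only if $\alpha<1$ (Corollary \ref{cor:threshold}). The failure at $\alpha=1$ is an instance of an obstruction caused by a Fredholm operator of odd index (Theorem \ref{thm:index}).

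Other approaches to mean-field games of stopping include \cite{Ber}, \cite{BDT}, \cite{CDD} and \cite{Nutz}; a model of information acquisition is solved in \cite{SXZ}. For controlled dynamics, partial observation is studied in \cite{SC}. Discretizing a fully observed common noise is the method of \cite{CDL16}, and approximate strong equilibria under full information appear in \cite{Dj}. For Bayesian games, existence is known when information is absolutely continuous \cite{MW} or nested \cite{JLS}, and approximate existence when it is purely atomic and hyperfinite \cite{HL}. Already the signals $B+\sigma W$ have none of these properties. To our knowledge, the literature contains no existence result, exact or approximate, for general continuous rewards under nonlinear signals of this kind.

Section \ref{sec:form} describes the game and the signals. Approximate equilibria are constructed in Section \ref{sec:exist} and exact ones in Section \ref{sec:generic}, while Section \ref{sec:index} treats the obstruction. Appendix \ref{app:A} states the classical results that we use, and Appendix \ref{app:B} proves three auxiliary lemmas.

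\section{Formulation of the problem}\label{sec:form}

\subsection{Preliminaries and notation}
Fix $T\in(0,\infty)$ and a complete probability space $(\Omega,\mathcal A,\pr)$. The information of the representative agent is a filtration $\mathbb F=(\F_t)_{t\in[0,T]}$ satisfying the usual conditions, and the common noise is a $\sigma$-algebra $\G\subseteq\mathcal A$. The set $\cS$ of $[0,T]$-valued $\mathbb F$-stopping times is complete for the distance $\|\tau-\tau'\|_1$.

A \emph{randomized stopping time} is a $[0,T]$-valued stopping time of $(\F_t\otimes\mathcal B_{[0,1]})_t$ on $\Omega\times[0,1]$, cf. \cite{BC}. We write $\tilde\cS$ for their collection. Expectations and conditional laws involving $\tau\in\tilde\cS$ include an integration of the variable $v\in[0,1]$ against Lebesgue measure. Each section $\tau(\cdot,v)$ belongs to $\cS$.

Let $\cP$ be the compact space of probability measures on $[0,T]$, with the Wasserstein distance
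\[
\w(\mu,\mu'):=\int_0^T|\mu([0,t])-\mu'([0,t])|\,dt .
\]
The space $\LG$ of $\G$-measurable $\cP$-valued random variables carries the distance $d(m,m'):=\E[\w(m,m')]$, which metrizes convergence in probability.

\subsection{The mean-field game of optimal stopping}
A \emph{reward} is an element $r$ of the Banach space
\[
\cR:=\mathbb L^2\big(\Omega;C([0,T]\times\cP)\big).
\]
As in \cite{CDL17}, the agent need not observe her reward. The functional $\int_0^te^{-\rho s}h(s,m)\,ds+e^{-\rho t}g(t,m)$ of \cite{FP} has this form when it depends on $m$ through its realization, is continuous, and has a square-integrable supremum.

The population may also affect the law of the signals. To each $m\in\LG$ we therefore attach a probability $\pr^m$, with expectation $\E^m$ and conditional laws $\mathcal L^m$. It is defined in \eqref{eq:Z} for diffusion signals, and $\pr^m:=\pr$ in every other setting. The payoff is
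\[
J(\tau,m):=\E^m[r(\tau,m)].
\]

\begin{definition}
For $\varepsilon\ge0$, a pair $(m,\tau)\in\LG\times\tilde\cS$ is a \textbf{strong randomized $\varepsilon$-equilibrium} if
\[
J(\tau,m)\ge\sup_{\tau'\in\cS}J(\tau',m)-\varepsilon\qquad\text{and}\qquad m=\mathcal L^m(\tau\,|\,\G).
\]
If $\varepsilon=0$ and $\tau\in\cS$, it is a \textbf{strong equilibrium}.
\end{definition}

For $\pr^m=\pr$ these are the notions of \cite{FP}. The consistency condition is exact, and the supremum does not change if it is taken over $\tilde\cS$.

\begin{remark}
For a general filtration, randomization is needed even when $\varepsilon>0$. If $\mathbb F$ and $\G$ are trivial and $r(t,\mu)=\int|t-s|\,\mu(ds)$, a deterministic time earns $0$ against its own law, while a best response earns at least $T/2$. The non-randomized statement \cite[Theorem 3.4]{FP} therefore requires some richness of $\mathbb F$. We do not use it.
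\end{remark}

\subsection{Diffusion signals}
Signals are received up to a time $\bar T\in(0,T]$.

\begin{assumption}\label{ass}
There are a filtration $\mathbb H=(\mathcal H_t)_t$ satisfying the usual conditions, an $\mathbb H$-Brownian motion $(B^0,B,W)$ on $[0,\bar T]$ with values in $\R^{d_0}\times\R^{d_1}\times\R^{d_2}$, where $d_0\ge0$ and $d_1,d_2\ge1$, independent $\mathcal H_0$-measurable variables $\vartheta,\zeta$ with values in Polish spaces, and an $\mathbb H$-adapted $\R^{d_2}$-valued process $X$ with $X_0=0$ and
\begin{equation}\label{eq:X}
dX_t=\sigma(t,\zeta,B^0_t,X_t)\,(b_t\,dt+dW_t)+\sigma^0(t,\zeta,B^0_t,X_t)\,dB_t ,
\end{equation}
such that the following hold.
\begin{enumerate}
\item[(i)] $\G=\sigma(\vartheta,B^0,B)$, and $\mathbb F$ is the usual augmentation of $\sigma(\zeta,B^0_s,X_s:s\le t\wedge\bar T)$.
\item[(ii)] The Borel functions $\sigma(t,z,y,x)$ and $\sigma^0(t,z,y,x)$ are bounded, continuous in $(t,y,x)$ and uniformly Lipschitz in $x$, and $\sigma$ has a bounded inverse.
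\item[(iii)] The process $b$ is $\mathbb H$-progressive, $\int_0^{\bar T}|b_t|^2dt<\infty$ a.s., and the stochastic exponential $\mathcal E(-\int b\cdot dW)_{\bar T}$ has mean one.
\item[(iv)] A bounded function $c:\Omega\times[0,\bar T]\times[0,1]\to\R^{d_2}$ is given, which is $\mathbb H$-progressive in $(\omega,t)$ and continuous in its last argument.
\end{enumerate}
\end{assumption}

Here $\vartheta$ is a hidden common factor, such as the whole path of a jump process, $B^0$ is a public signal, and $\zeta$ is the type of the agent. The process $W$ remains a Brownian motion in the filtration $(\mathcal H_t\vee\G)_t$. In that filtration we set, for $m\in\LG$,
\begin{equation}\label{eq:Z}
Z^m_t:=\mathcal E\Big(\int c\big(s,m([0,s])\big)\cdot dW_s\Big)_{t\wedge\bar T},\qquad \pr^m:=Z^m_T\cdot\pr .
\end{equation}
This change of measure leaves the law of the common noise unchanged and adds $c(t,m([0,t]))$ to $b_t$ in \eqref{eq:X}. The signals are \emph{exogenous} if $c=0$.

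\begin{lemma}\label{lem:Z}
Under Assumption \ref{ass}:
\begin{enumerate}
\item[(i)] $\sup_{m,t}\E[(Z^m_t)^2+(Z^m_t)^{-2}]<\infty$;
\item[(ii)] if $\int_0^t|m_n([0,s])-m_n'([0,s])|\,ds\to0$ in probability, then $Z^{m_n}_t-Z^{m'_n}_t\to0$ in $\mathbb L^1$;
\item[(iii)] for each $\delta>0$ there are finitely many $\chi_j\in C(\cP)$ and random variables $\xi_j$ such that $\sup_m\E|\log Z^m_T-\sum_j\chi_j(m)\xi_j|\le\delta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:B}. By (i), $J$ is Lipschitz in $r\in\cR$, uniformly in $(\tau,m)$. Truncating $r$ and using (ii), we obtain
\begin{equation}\label{eq:Jcont}
d(m_n,m'_n)\to0\quad\Longrightarrow\quad\sup_{\tau\in\tilde\cS}|J(\tau,m_n)-J(\tau,m_n')|\to0 .
\end{equation}

\section{Existence of strong randomized \texorpdfstring{$\varepsilon$}{epsilon}-equilibria under diffusion signals}\label{sec:exist}

We first isolate a property of $(\mathbb F,\G)$ that yields $\varepsilon$-equilibria for all rewards, and then verify it under Assumption \ref{ass}.

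\subsection{A criterion on the information structure}
In this subsection, either Assumption \ref{ass} holds, or $(\mathbb F,\G)$ is arbitrary and $Z^m\equiv1$. Let $\Q$ be a probability equivalent to $\pr$.

Consider finite $\sigma$-algebras $\G_n\subseteq\G$ and arbitrary $\sigma$-algebras $\F^n\subseteq\F_T$. Let $\mathfrak G$ be the algebra of uniformly bounded sequences $(f_n)$ of $\G$-measurable variables with $f_n-\EQ[f_n|\G_n]\to0$ in $\mathbb L^1(\Q)$. Define $\mathfrak F$ in the same way from $\F_T$ and $\F^n$.

\begin{definition}
The sequence $(\G_n,\F^n)_n$ is a \textbf{coarsening} under $\Q$ if:
\begin{enumerate}
\item[(C1)] $\mathfrak G$ and $\mathfrak F$ contain the constant sequences in $\mathbb L^\infty(\G)$ and $\mathbb L^\infty(\F_T)$, respectively;
\item[(C2)] $\EQ[\,\cdot\,|\F_T]$ maps $\mathfrak G$ into $\mathfrak F$, and $\EQ[\,\cdot\,|\G]$ maps $\mathfrak F$ into $\mathfrak G$;
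\item[(C3)] $\EQ[\,\cdot\,|\F_t]$ maps $\mathfrak F$ into itself for all $t$ in a dense set $D\subseteq[0,T]$ containing $T$.
\end{enumerate}
\end{definition}

\begin{remark}
If $\G$ is generated by a countable partition $(A_i)_i$, then $\G_n:=\sigma(A_1,\dots,A_n)$ and $\F^n:=\F_T$ form a coarsening for every $\mathbb F$. The definition thus contains the hypothesis on the common noise made in \cite{FP} and \cite{HTZ}.
\end{remark}

Fix a coarsening. Call \emph{elementary} any finite sum of sequences $(\xi f_ng_n)_n$, where $\xi\in\mathbb L^\infty(\mathcal A)$, $(f_n)\in\mathfrak G$ and $(g_n)\in\mathfrak F$. A sequence $(h_n)$ of real random variables is \emph{coarse} if, for every $\delta>0$, some elementary $(h'_n)$ satisfies $\limsup_n\Q(|h_n-h_n'|>\delta)\le\delta$. A sequence $(m_n)$ in $\LG$ is coarse if $(\int\varphi\,dm_n)_n$ is coarse for each $\varphi\in C([0,T])$. The next lemma, proved in Appendix \ref{app:B}, says that the operations occurring in the game preserve this property.

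\begin{lemma}\label{lem:coarse}
Continuous functions of finitely many coarse sequences are coarse. Moreover, if $(h_n)$ is coarse and uniformly bounded and $(m_n)$ is coarse, then:
\begin{enumerate}
\item[(i)] $\EQ[h_n|\G]-\EQ[h_n|\G_n]\to0$ in probability;
\item[(ii)] $r(t,m_n)$, $\E^{m_n}[h_n|\F_t]$ and $\E^{m_n}[h_n|\G]$ are coarse for $t\in D$ and $r\in\cR$.
\end{enumerate}
\end{lemma}

A map $\Phi:\LG\to\LG$ is \emph{regular} if it is continuous, preserves coarse sequences, and its values are supported by one finite set of dates.

\begin{lemma}\label{lem:fix}
If $\Phi$ is regular, there are $m_n\in\LG$, supported by the same dates, such that $d(m_n,\Phi(m_n))\to0$.
\end{lemma}

\begin{proof}
The $\G_n$-measurable random probabilities on these dates form a compact convex set of finite dimension. Brouwer's theorem gives $m_n=\EQ[\Phi(m_n)|\G_n]$. The sequence $(m_n)$ is coarse, hence so is $(\Phi(m_n))$, and Lemma \ref{lem:coarse}(i) concludes.
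\end{proof}

\begin{lemma}\label{lem:BR}
For $r\in\cR$ and $\varepsilon>0$ there are dates $0<t_1<\dots<t_L=T$ and randomized stopping times $(\tau^m)_{m\in\LG}$ with values in these dates, such that $\tau^m$ is $\varepsilon$-optimal for $J(\cdot,m)$ and the map $\Phi(m):=\mathcal L^m(\tau^m|\G)$ is regular.
\end{lemma}

\begin{proof}
By truncation we may assume that $r$ is bounded. Choose dates in $D$ so close together that rounding any stopping time up to the next date changes $J$ by at most $\varepsilon/2$. By Lemma \ref{lem:Z}(i), this is possible uniformly in $m$.

Set $r_k:=\E^m[r(t_k,m)|\F_{t_k}]$, $U_L:=r_L$, $\pi_L:=1$ and $\delta:=\varepsilon/(2L)$. For $k<L$ let
\[
C_k:=\E^m[U_{k+1}|\F_{t_k}],\qquad U_k:=r_k\vee C_k,\qquad \pi_k:=1\wedge\frac{(r_k-C_k)^+}{\delta}.
\]
With $p_k:=\pi_k\prod_{j<k}(1-\pi_j)$, define $\tau^m(\cdot,v):=\min\{t_k:p_1+\dots+p_k\ge v\}$. The process $U$ is the Snell envelope of $(r_k)$, and $\pi_kr_k+(1-\pi_k)C_k\ge U_k-\delta$. By backward induction, $\tau^m$ is $L\delta$-optimal among stopping times with values in the dates. It is therefore $\varepsilon$-optimal.

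We have $\Phi(m)(\{t_k\})=\E^m[p_k|\G]$. This is obtained from the variables $r(t_j,m)$ by finitely many continuous functions and conditional expectations under $\pr^m$. Hence $\Phi$ preserves coarse sequences by Lemma \ref{lem:coarse}. It is continuous because $m\mapsto\pr^m$ is continuous in total variation.
\end{proof}

\begin{proposition}\label{prop:criterion}
If $(\mathbb F,\G)$ has a coarsening under some $\Q$ equivalent to $\pr$, then every $r\in\cR$ admits a strong randomized $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Take $\Phi$ from Lemma \ref{lem:BR}, with $\varepsilon/2$ in place of $\varepsilon$, and $m_n$ from Lemma \ref{lem:fix}. Let $p^n_k$ be the stopping probabilities of $\tau_n:=\tau^{m_n}$. It remains to make the consistency condition exact.

For $m$ supported by the dates, $Z^m_{t_k}$ depends only on the masses at $t_1,\dots,t_{k-1}$. We can thus define recursively
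\begin{equation}\label{eq:mbar}
\bar m_n(\{t_k\}):=\E\big[Z^{\bar m_n}_{t_k}\,p_k^n\,\big|\,\G\big],\qquad k=1,\dots,L.
\end{equation}
By the martingale property of $Z$, the first $k$ masses add up to $\E[Z^{\bar m_n}_{t_k}\sum_{j\le k}p^n_j|\G]\le1$, with equality for $k=L$. Hence $\bar m_n\in\LG$ and $\bar m_n=\mathcal L^{\bar m_n}(\tau_n|\G)$.

Similarly, $\Phi(m_n)(\{t_k\})=\E[Z^{m_n}_{t_k}p^n_k|\G]$. Since $d(m_n,\Phi(m_n))\to0$, induction on $k$ and Lemma \ref{lem:Z}(ii) give $\bar m_n(\{t_k\})-m_n(\{t_k\})\to0$ in $\mathbb L^1$. By \eqref{eq:Jcont}, $\tau_n$ is $\varepsilon$-optimal for $J(\cdot,\bar m_n)$ when $n$ is large.
\end{proof}

\subsection{Existence for diffusion signals}
Let Assumption \ref{ass} hold and set $\Q:=\mathcal E(-\int b\cdot dW)_{\bar T}\cdot\pr$. Under $\Q$, the process $(B^0,B,W+\int b\,dt)$ is an $\mathbb H$-Brownian motion, and $\vartheta,\zeta$ are still independent. Evaluating the coefficients along $(t,\zeta,B^0_t,X_t)$, define
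\[
a:=\sigma\sigma^\top+\sigma^0\sigma^{0\top},\qquad I:=\int a^{-1/2}dX,\qquad R:=\sigma^{0\top}a^{-1/2}.
\]
Then $d\langle B,I\rangle_t=R_t\,dt$, and $R$ is continuous and $\mathbb F$-adapted. Since $R^\top R=1-a^{-1/2}\sigma\sigma^\top a^{-1/2}$, its operator norm satisfies $|R_t|\le\varrho$ for a constant $\varrho\in(0,1)$. Put
\[
V:=\int(1-RR^\top)^{-1/2}(dB-R\,dI).
\]
By L\'evy's theorem, $(B^0,I,V)$ is a $(\Q,\mathbb H)$-Brownian motion. The equation $dX=a^{1/2}dI$ has Lipschitz coefficients, so $\mathbb F$ is generated by $(\zeta,B^0,I)$.

For an $\mathbb F$-progressive matrix process $S$ with $|S|\le\varrho$, let
\[
B^S:=\int S\,dI+\int(1-SS^\top)^{1/2}dV .
\]
This is a $\Q$-Brownian motion independent of $(\vartheta,\zeta,B^0)$, and $B^R=B$. The following estimate is the key to the construction. It requires no regularity of $f$ or $g$.

\begin{lemma}\label{lem:cut}
Let $S,S'$ be as above and $\delta>0$. For all Borel $f$ and $\F_T$-measurable $g$ with $|f|,|g|\le1$,
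\[
\Big|\EQ\Big[g\,\big(f(\vartheta,B^0,B^S)-f(\vartheta,B^0,B^{S'})\big)\Big]\Big|\le\frac{\delta}{(1-\varrho)^2}+2\,\Q\Big(\sup_t|S_t-S'_t|>\delta\Big).
\]
\end{lemma}

\begin{proof}
Replace $S'_t$ by $S_t$ wherever $|S_t-S_t'|>\delta$. By the local property of stochastic integrals, this changes $B^{S'}$ only on the event in the last term. We may therefore assume $|S-S'|\le\delta$.

We work in the filtration generated by $(I,V)$, enlarged at time $0$ by $(\vartheta,\zeta,B^0)$. The Wiener--It\^o expansion of $f$ in its last argument gives kernels $f_j$, depending on $(\vartheta,B^0)$ but not on $S$, such that
\[
f(\vartheta,B^0,B^S)=\sum_{j\ge0}\int_{s_1<\dots<s_j}f_j(s)\cdot dB^S_{s_1}\otimes\dots\otimes dB^S_{s_j},
\]
and $\EQ\int_{s_1<\dots<s_j}|f_j(s)|^2ds\le1$. Condition on $(\vartheta,\zeta,B^0,I)$, of which $V$ is independent. Integrals against $dV$ vanish, and the conditioning passes inside integrals against $dI$. The $j$-th term becomes
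\[
\int_{s_1<\dots<s_j}f_j(s)\cdot(S_{s_1}dI_{s_1})\otimes\dots\otimes(S_{s_j}dI_{s_j}).
\]
Now replace the $j$ factors $S$ by $S'$, one at a time. By $j$ applications of It\^o's isometry, each replacement changes the integral by at most $\delta\varrho^{j-1}$ in $\mathbb L^2(\Q)$. The two conditional expectations thus differ in $\mathbb L^2(\Q)$ by at most $\sum_jj\delta\varrho^{j-1}=\delta/(1-\varrho)^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, $(\mathbb F,\G)$ has a coarsening under $\Q$. Consequently, for every $r\in\cR$ and every $\varepsilon>0$ there exists a strong randomized $\varepsilon$-equilibrium.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:criterion}, only the first claim needs proof. We work under $\Q$ and proceed in four steps.

\smallskip\noindent\textit{Step a.} Divide $[0,\bar T]$ into $2^n$ equal cells, and write $\Delta_n$ for the vector of increments of a process over the cells. Let $\beta^n$ be obtained by rounding each entry of $\Delta_nB^0$ to a finite set, so finely that the sum of the absolute errors tends to $0$ in probability. Put
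\[
\F^n:=\sigma(\zeta,\beta^n,\Delta_nI),\qquad \G'_n:=\sigma(\vartheta,\beta^n,\Delta_nB).
\]
Bounded continuous functions of $\zeta$ and of finitely many dyadic values of $(B^0,I)$ are dense in $\mathbb L^1(\F_T)$. Hence $\EQ[g|\F^n]\to g$ for $g\in\mathbb L^1(\F_T)$. Likewise, $\EQ[f|\G'_n]\to f$ for $f\in\mathbb L^1(\G)$.

Let $D$ consist of all endpoints of cells and of $[\bar T,T]$. For $t\in D$ and $n$ large, conditioning an $\F^n$-measurable variable on $\F_t$ integrates out the increments after $t$. This proves (C3).

\smallskip\noindent\textit{Step b.} For $l\le n$, consider the step process that equals $\EQ[R_s|\F^n]$ on the cell of level $l$ with left endpoint $s$. This value depends only on $\zeta$ and on the entries of $\beta^n,\Delta_nI$ before $s$, and its norm is at most $\varrho$. Since $R$ is continuous, letting $l=l(n)\to\infty$ slowly enough gives step processes $R^n$ with $\sup_t|R_t-R^n_t|\to0$ in probability. Set $B^n:=B^{R^n}$. By Lemma \ref{lem:cut}, there are $\eta_n\to0$ such that
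\begin{equation}\label{eq:cut}
\big|\EQ\big[g\,\big(f(\vartheta,B^0,B)-f(\vartheta,B^0,B^n)\big)\big]\big|\le\eta_n
\end{equation}
for all $f,g$ as in that lemma.

\smallskip\noindent\textit{Step c.} Let $g=g(\zeta,\beta^n,\Delta_nI)$ with $|g|\le1$. Given $\Sigma:=\sigma(\vartheta,\zeta,B^0,\Delta_nI,\Delta_nV)$, the process $R^n$ is deterministic and constant on each cell. The bridges of $B^n$ over the cells are then independent standard Brownian bridges. They are therefore independent of $\Sigma$, and
\[
\EQ[g\,|\,\vartheta,B^0,B^n]=\EQ[g\,|\,\vartheta,B^0,\Delta_nB^n].
\]
Given $(\vartheta,\zeta,B^0,I)$, the vector $\Delta_nB^n$ is Gaussian, and it is non-degenerate because $\varrho<1$. Let $\gamma(y;\zeta,\beta^n,\Delta_nI)$ be its density with respect to the law of $\Delta_nB$. The last conditional expectation equals $G_g(\beta^n,\Delta_nB^n)$, where
\[
G_g(\beta,y):=\EQ\big[g(\zeta,\beta,\Delta_nI)\,\gamma(y;\zeta,\beta,\Delta_nI)\big].
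\]
The triples $(\vartheta,B^0,B^n)$ and $(\vartheta,B^0,B)$ have the same law. Taking the supremum over $f$ in \eqref{eq:cut} thus yields
\begin{equation}\label{eq:Gg}
\big\|\EQ[g|\G]-G_g(\beta^n,\Delta_nB)\big\|_1\le\eta_n .
\end{equation}

\smallskip\noindent\textit{Step d.} For each of the finitely many values of $\beta^n$, the map $g\mapsto G_g$ is an integral operator with integrable kernel. It is compact from $\mathbb L^\infty$ to $\mathbb L^1$, since the kernel is an $\mathbb L^1$-limit of finite sums of products. For fixed $n$, the variables $G_g(\beta^n,\Delta_nB)$ with $|g|\le1$ therefore form a relatively compact subset of $\mathbb L^1(\G'_n)$. Add to this set the variables $\EQ[f^j|\G_n']$, $j\le n$, where $(f^j)_j$ is dense in $\mathbb L^1(\G)$. Choose a finite $\G_n\subseteq\G'_n$ such that each element of the enlarged set is within $1/n$ of its conditional expectation given $\G_n$.

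Then (C1) follows from Step a, and the second half of (C2) from \eqref{eq:Gg}. For the first half, let $f_n(\vartheta,\beta^n,\Delta_nB)$ be $\G_n$-measurable, with $|f_n|\le1$. Taking the supremum over $g$ in \eqref{eq:cut}, its conditional expectation given $\F_T$ is within $\eta_n$ in $\mathbb L^1$ of $\EQ[f_n(\vartheta,\beta^n,\Delta_nB^n)|\F_T]$. The latter is $\F^n$-measurable, because $\Delta_nB^n$ is a function of $(\zeta,\beta^n,\Delta_nI,\Delta_nV)$ and $(\vartheta,V)$ is independent of $\F_T$.
\end{proof}

\begin{remark}
The equilibria obtained are adapted. Indeed, induction in \eqref{eq:mbar} shows that $\bar m_n([0,t])$ is a function of $\vartheta$ and of $(B^0,B)$ up to time $t$, because the later increments of $(B^0,B)$ are independent of $\mathcal H_t$.
\end{remark}

\section{Existence of strong equilibria for generic rewards}\label{sec:generic}

In this section Assumption \ref{ass} holds with $d_0=0$, $c=0$ and $b$ bounded. The signal $B+\sigma W$ is an example. For $\tau\in\tilde\cS$ let $m^\tau:=\mathcal L(\tau|\G)$, and define the regret
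\[
\Reg_r(\tau):=\sup_{\tau'\in\cS}J(\tau',m^\tau)-J(\tau,m^\tau).
\]
It is continuous on $\cR\times\cS$ and $2$-Lipschitz in $r$. We first show that a rare deviation of the agent has a much smaller effect on the population. The argument is Neveu's proof of hypercontractivity \cite{Nev}.

\begin{lemma}\label{lem:hyper}
There are $p\in(1,2)$ and $C>0$ such that $\|\E[g|\G]\|_2\le C\|g\|_p$ for all bounded $\F_T$-measurable $g\ge0$.
\end{lemma}

\begin{proof}
Let $f$ be $\G$-measurable, and assume first that $f$ and $g$ lie between two positive constants. With $q:=1+\varrho$, put $M_t:=\EQ[f^q|\mathcal H_t]$ and $N_t:=\EQ[g^q|\mathcal H_t]$. Martingale representation gives $dM=M\,x\cdot dB$ and $dN=N\,y\cdot dI$ for some processes $x,y$. The drift of $(MN)^{1/q}$ is
\[
q^{-2}(MN)^{1/q}\Big(x\cdot Ry-\frac\varrho2\big(|x|^2+|y|^2\big)\Big)\le0 .
\]
The variables $M_0$ and $N_0$ are functions of $\vartheta$ and $\zeta$, respectively, and hence independent. It follows that $\EQ[fg]\le\|f\|_{\mathbb L^q(\Q)}\|g\|_{\mathbb L^q(\Q)}$, and this extends to all bounded $f,g\ge0$.

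Choose $s>1$ and $p$ with $sq<p<2$, and apply the inequality to $f^s,g^s$. As $b$ is bounded, $d\pr/d\Q$ and its inverse have all moments, so H\"older's inequality gives $\E[fg]\le C\|f\|_p\|g\|_p$. Now take $f=\E[g|\G]$.
\end{proof}

Randomization can then be removed, as in \cite{AKRRW}.

\begin{lemma}\label{lem:pure}
Let $r\in\cR$ and $\hat\tau\in\cS$, and let $\tau\in\tilde\cS$ satisfy $\tau\ge t_1$ for a constant $t_1>0$. There are $\tau_N\in\cS$ such that $\Reg_r(\tau_N)\to\Reg_r(\tau)$ and $\|\tau_N-\hat\tau\|_1\to\|\tau-\hat\tau\|_1$.
\end{lemma}

\begin{proof}
Since $\F_{t_1}$ is atomless, it contains a partition $A_1,\dots,A_N$ into events of probability $1/N$. Draw independent uniform numbers $v_j$ and set $\tau_N:=\sum_j\one_{A_j}\tau(\cdot,v_j)\in\cS$. For a measurable function $\psi(\omega,t)$ with $|\psi|\le1$, the average over $(v_j)$ of $\|\E[\psi(\tau_N)|\G]-\E[\psi(\tau)|\G]\|_2^2$ is at most
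\[
\sum_j\|\pr(A_j|\G)\|_2^2\le C^2N^{1-2/p}\to0 .
\]
We can thus fix the numbers so that convergence holds for each $\psi$ in a given countable family of bounded functions. Take a dense subset of $C([0,T])$, the truncations of $r(t,m^\tau)$, and $|t-\hat\tau|$, and use \eqref{eq:Jcont}.
\end{proof}

\begin{theorem}\label{thm:generic}
Let Assumption \ref{ass} hold with $d_0=0$, $c=0$ and $b$ bounded. Then the rewards that admit a strong equilibrium form a comeagre subset of $\cR$.
\end{theorem}

\begin{proof}
Say that $r$ is \emph{solvable} in $\mathcal V\subseteq\cS$ if $\inf_{\mathcal V}\Reg_r=0$. The stopping times built for Theorem \ref{thm:main} are bounded away from $0$. By Lemma \ref{lem:pure}, every reward is therefore solvable in $\cS$. Steps a--c prove the following claim.

\smallskip\emph{If $r$ is solvable in $\mathcal V$ and $\eta>0$, there are $\hat\tau\in\cS$ within $\eta$ of $\mathcal V$ and a non-empty open set of rewards within $\eta$ of $r$, all of which are solvable in the $\eta$-ball around $\hat\tau$.}

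\smallskip\noindent\textit{Step a.} We create a strict equilibrium. For $\delta>0$, choose a truncation $\bar r$ of $r$ with $\|\bar r-r\|\le\delta^2/4$, and $\tau_0\in\mathcal V$ with $\Reg_{\bar r}(\tau_0)\le\delta^2$. Put $m_0:=m^{\tau_0}$. Ekeland's principle (Theorem \ref{thm:ek}) gives $\hat\tau\in\cS$ with $\|\hat\tau-\tau_0\|_1\le\delta$ and
\begin{equation}\label{eq:ek}
\E[\bar r(\tau,m_0)]\le\E[\bar r(\hat\tau,m_0)]+\delta\|\tau-\hat\tau\|_1
\end{equation}
for all $\tau\in\cS$, hence for all $\tau\in\tilde\cS$. Let $\hat m:=m^{\hat\tau}$ and $\pi(\mu):=\hat m+(1-\delta/\w(\mu,\hat m))^+(\mu-\hat m)$, so that $\w(\pi(\mu),\mu)\le\delta$. Define the bounded reward
\[
r_0(t,\mu):=\bar r(t,\pi(\mu))-\bar r(t,\hat m)+\bar r(t,m_0)-2\delta|t-\hat\tau| .
\]
Since $d(m_0,\hat m)\le\delta$, dominated convergence gives $r_0\to r$ in $\cR$ as $\delta\to0$. Fix $\delta<\eta$ with $\|r_0-r\|<\eta/2$. Note that $r_0(t,\mu)=\bar r(t,m_0)-2\delta|t-\hat\tau|$ whenever $\w(\mu,\hat m)\le\delta$.

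\smallskip\noindent\textit{Step b.} Let $\nu(m):=\E[(\w(m,\hat m)-\delta/2)^+]$. This function is convex, $1$-Lipschitz, and vanishes at $\hat m$. Suppose that $\|r'-r_0\|<\kappa$, that $\nu(m)\le\kappa$, and that $\tau\in\tilde\cS$ is $\kappa$-optimal against $m$ for the reward $r'$. Then $\pr(\w(m,\hat m)>\delta)\le2\kappa/\delta$. Comparing $\tau$ with $\hat\tau$ and using \eqref{eq:ek}, we get
\[
\|\tau-\hat\tau\|_1\le C_1\kappa ,
\]
where $C_1$ depends only on $\delta$, $T$ and the bound on $\bar r$. Let $g:=\int_0^1|\tau(\cdot,v)-\hat\tau|\,dv\le T$, so that $\w(m^\tau,\hat m)\le\E[g|\G]$. Since $(x-\delta/2)^+\le x^2/\delta$, Lemma \ref{lem:hyper} yields
\[
\nu(m^\tau)\le C_2\,\kappa^{2/p},
\]
with $C_2$ independent of $\kappa$. Because $p<2$, we can fix $\kappa<\eta/2$ such that $C_1\kappa<\eta$ and $C_2\kappa^{2/p}\le\kappa/2$.

\smallskip\noindent\textit{Step c.} Let $\|r'-r_0\|<\kappa$ and $0<\varepsilon\le\kappa$, and take $\Phi$ from Lemma \ref{lem:BR} for $r'$ and $\varepsilon$. The map
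\[
\Lambda(m):=\hat m+\frac{\kappa}{\kappa\vee\nu(m)}\,(m-\hat m)
\]
is continuous, preserves coarse sequences, and satisfies $\nu\circ\Lambda\le\kappa$. Hence $\Phi\circ\Lambda$ is regular, and $\nu\circ\Phi\circ\Lambda\le\kappa/2$ by Step b. Its approximate fixed points $m_n$ from Lemma \ref{lem:fix} eventually satisfy $\nu(m_n)\le\kappa$, that is, $\Lambda(m_n)=m_n$. For large $n$, \eqref{eq:Jcont} and Step b then give $\Reg_{r'}(\tau^{m_n})\le2\varepsilon$ and $\|\tau^{m_n}-\hat\tau\|_1<\eta$. As $\varepsilon$ is arbitrary, Lemma \ref{lem:pure} proves the claim.

\smallskip\noindent\textit{Step d.} We give a strategy for the second player in the Banach--Mazur game on $\cR$. Set $\mathcal V_0:=\cS$. At round $n$ she is handed an open set whose elements are solvable in $\mathcal V_{n-1}$. She picks in it a ball with centre $r$ and radius $\eta\le2^{-n}$, and applies the claim. She answers with the open set it provides, and calls $\mathcal V_n$ the corresponding $\eta$-ball in $\cS$.

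The centres of the balls $\mathcal V_n$ form a Cauchy sequence, with limit $\tau^*\in\cS$. A reward lying in all the open sets played is solvable in every $\mathcal V_n$. By continuity, its regret vanishes at $\tau^*$. Theorem \ref{thm:BM} concludes the proof.
\end{proof}

\section{Non-existence of \texorpdfstring{$\varepsilon$}{epsilon}-equilibria under an index condition}\label{sec:index}

We now show that Assumption \ref{ass}(iii) cannot be dropped. Let $\bar T=1$, $T=2$ and $\pr^m=\pr$. Let $B=(B^1,B^2)$ and $W=(W^1,W^2,W^3)$ be independent Brownian motions on $[0,1]$, and $\G:=\sigma(B)$. The type $\zeta=(\iota,\upsilon)$ is uniform on $\{0,1,2,3\}\times[0,1]$ and independent of $(B,W)$.

Put $H:=\mathbb L^2([0,1])^2$, and write $B(h)$ for the Wiener integral of $h\in H$. Given a bounded operator $\Theta$ on $\mathbb L^2([0,1])$, define
\[
A_0\ell:=0,\qquad A_1\ell:=(\ell,0),\qquad A_2\ell:=(\ell,\ell),\qquad A_3\ell:=(\ell,\Theta\ell).
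\]
The filtration $\mathbb F$ is generated by $\zeta$ and by $X^\iota$ up to time $1$, where
\begin{equation}\label{eq:lin}
X^i_t:=\big(B^1_t+W^1_t,\ B^2_t+W^2_t,\ B(A_i\one_{[0,t]})+W^3_t\big).
\end{equation}

For $x\in\mathbb L^2(\G)$, the average forecast of the agents with $\iota=i$ is $\Gamma_ix:=\E[\E[x|X^i]\,|\,\G]$. Projecting $B(h)$ on the Gaussian space of $X^i$, and then back on that of $B$, gives $B(K_ih)$ with
\[
K_i:=(1+A_iA_i^*)(2+A_iA_i^*)^{-1}.
\]
Thus $\Gamma_i$ is the second quantization of $K_i$; see Theorem \ref{thm:gauss}. Note that $K_0=\frac12$, $K_i\ge\frac12$ and $\|K_i\|<1$. Let $\mathfrak B$ be the norm-closed real algebra generated by the $K_i$ and the finite-rank operators.

\emph{Until the end of the proof of Theorem \ref{thm:index}, we assume that $\Theta-\lambda$ is a Fredholm operator of odd index for some $\lambda\in\R$.}

The algebra $\mathfrak B$ contains each $A_iA_i^*$. The cases $i=1,2$ generate all scalar $2\times2$ matrices. Using $i=3$ as well, we find that $\mathfrak B$ contains the skew-adjoint operators
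\[
N_0:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad N:=\begin{pmatrix}0&-(\Theta-\lambda)^*\\ \Theta-\lambda&0\end{pmatrix}.
\]
The operator $N$ is Fredholm, so the partial isometry in its polar decomposition also lies in $\mathfrak B$. The kernel of $N$ has odd dimension. Pick a unit vector $e$ in it, and add to that partial isometry a skew-adjoint isometry of $\ker N\ominus\R e$. We obtain a skew-adjoint $N_1\in\mathfrak B$ with
\[
N_1^*N_1=1-E,\qquad E:=e\otimes e .
\]
In finite dimension, $N_0$ would force the dimension to be even and $N_1$ would force it to be odd. We turn this into a failure of Brouwer's theorem. Lipschitz maps without approximate fixed points exist on every infinite-dimensional ball \cite{BS}; what we need is one that can be built from the forecasts $\Gamma_i$.

Let $\mathbb S$ be the Hilbert space of symmetric Hilbert--Schmidt operators on $H$, and write $v\star u:=v\otimes u+u\otimes v$. Let $\mathsf d(Y)$ be the distance from $Y\in\mathbb S$ to $\mathbb M:=\{u\otimes u:|u|=1\}$. If $\mathsf d(Y)<1/4$, then $Y$ has one simple eigenvalue above $3/4$, and the rest of its spectrum lies below $1/4$. In that case $u$ denotes a corresponding unit eigenvector. Take piecewise linear functions $\chi_0,\chi_1$ that decrease from $1$ to $0$ on $[1/10,1/5]$ and $[1/5,1/4]$, respectively, and are constant elsewhere. With both evaluated at $\mathsf d(Y)$, set
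\[
F(Y):=(1-\chi_1)E+\chi_1\,(u\otimes u+v\star u),\qquad v:=\chi_0N_0u+(1-\chi_0)N_1u .
\]
This does not depend on the sign of $u$, and equals $E$ when $\mathsf d(Y)\ge1/4$.

\begin{lemma}\label{lem:F}
The bounded map $F:\mathbb S\to\mathbb S$ satisfies $\|F(Y)-Y\|\ge1/25$ for all $Y$.
\end{lemma}

\begin{proof}
Let $\eta:=\|F(Y)-Y\|$. If $\chi_1=0$, then $\eta\ge\mathsf d(Y)\ge1/4$. Assume $\chi_1>0$. We have $v\perp u$, hence $v\perp Yu$. If $\chi_1<1$, then also $v=N_1u\perp e$. Therefore $\chi_1|v|^2=\langle(F(Y)-Y)u,v\rangle$, which gives
\[
\chi_1|v|\le\eta,\qquad \|Y-(1-\chi_1)E-\chi_1u\otimes u\|\le(1+\sqrt2)\eta .
\]
If $\chi_1<1$, then $\|u\otimes u-E\|=\sqrt2|v|$, and so $1/5<\mathsf d(Y)\le\|Y-E\|\le(1+2\sqrt2)\eta$. If $\chi_1=1$ and $\chi_0<1$, then $1/10<\mathsf d(Y)\le(1+\sqrt2)\eta$. Finally, if $\chi_0=1$, then $1=|v|\le\eta$.
\end{proof}

The space $\mathbb S$ is a copy of the second Wiener chaos of $B$. In Appendix \ref{app:B} we use this to rewrite the equation $Y=F(Y)$, up to a small error, as a finite system of forecasts.

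\begin{lemma}\label{lem:system}
There are indices $i_1,\dots,i_n$ covering $\{0,1,2,3\}$, a $\G$-measurable random vector $\xi$, and Lipschitz functions $\phi_k$ with values in $[0,1]$, such that
\[
\inf_{y\in\mathbb L^2(\G)^n}\ \sum_{k=1}^n\big\|y_k-\Gamma_{i_k}\phi_k(\xi,y)\big\|_2>0 .
\]
\end{lemma}

\begin{theorem}\label{thm:index}
Consider the signals \eqref{eq:lin}, and suppose that $\Theta-\lambda$ is Fredholm of odd index for some $\lambda\in\R$. There are $\varepsilon_0>0$ and a bounded reward $r$, Lipschitz in $(t,\mu)$ and depending on $\mu$ only through its restriction to $[0,t]$, such that no reward within $\varepsilon_0$ of $r$ admits a strong randomized $\varepsilon_0$-equilibrium.
\end{theorem}

\begin{proof}
\textit{Step a.} On $\{\iota=i\}$, split $[0,1]$ into equal intervals labelled by $\{k:i_k=i\}$. Let $\kappa$ be the label of the interval containing $\upsilon$, and $U$ the relative position of $\upsilon$ in it. Then $U$ is uniform and independent of $(\kappa,B,W)$, and $w_k:=\pr(\kappa=k)>0$. Let $\psi_1,\dots,\psi_{n+1}$ be tent functions of height one with disjoint supports in $(1,2)$, placed in this order. Define
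\[
y_k(\mu):=1-\frac1{w_k}\int\psi_k\,d\mu,\qquad r(t,\mu):=\psi_\kappa(t)(1+U)+\psi_{n+1}(t)\big(1+\phi_\kappa(\xi,y(\mu))\big).
\]

\smallskip\noindent\textit{Step b.} Let $(m,\tau)$ be a strong randomized $\varepsilon$-equilibrium for $r$, with $0<\varepsilon\le1$. Put $y:=y(m)$, $G:=\E[\phi_\kappa(\xi,y)|\F_1]$, $s:=\psi_\kappa(\tau)$ and $s':=\psi_{n+1}(\tau)$. No information arrives after time $1$, so the optimal value is $\E[1+U\vee G]$. The $\varepsilon$-optimality of $\tau$ reads
\[
\E\big[(1-s-s')(1+U\vee G)+s(G-U)^++s'(U-G)^+\big]\le\varepsilon .
\]
Hence $\E[1-s-s']\le\varepsilon$ and $\E[|s-\one_{U>G}|\,|U-G|]\le\varepsilon$. Since $U$ is independent of $G$, we have $\pr(|U-G|\le\sqrt\varepsilon)\le2\sqrt\varepsilon$, and so $\E|s-\one_{U>G}|\le3\sqrt\varepsilon$.

On $\{\kappa\ne k\}$ we have $\psi_k(\tau)\le1-s-s'$. Moreover, $\pr(\kappa=k,\,U>G\,|\,\G)=w_k(1-\Gamma_{i_k}\phi_k(\xi,y))$. The consistency condition now gives
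\[
\|y_k-\Gamma_{i_k}\phi_k(\xi,y)\|_1\le4\sqrt\varepsilon/w_k,\qquad k=1,\dots,n.
\]
These differences are uniformly bounded, so this contradicts Lemma \ref{lem:system} if $\varepsilon$ is small. For such an $\varepsilon$, take $\varepsilon_0:=\varepsilon/3$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\alpha\in[0,1]$, and let the last component of $X^3$ in \eqref{eq:lin} be
\[
B^1_t+\int_0^ts^{-\alpha}B^2_s\,ds+W^3_t .
\]
Strong randomized $\varepsilon$-equilibria exist for all $r\in\cR$ and all $\varepsilon>0$ if and only if $\alpha<1$.
\end{corollary}

\begin{proof}
If $\alpha<1$, the drift is a.s. square integrable and independent of $W$. Assumption \ref{ass} then holds, and Theorem \ref{thm:main} applies.

If $\alpha=1$, then $\Theta\ell(t)=\int_t^1\ell(s)s^{-1}ds$, the adjoint of the Ces\`aro operator. Fubini's theorem gives $\Theta^*\Theta=\Theta+\Theta^*$ and $\Theta\Theta^*=\Theta+\Theta^*-\one\otimes\one$. We recover the classical fact \cite{BHS} that $1-\Theta$ is an isometry whose range has codimension one. Theorem \ref{thm:index} applies with $\lambda=1$.
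\end{proof}

\begin{remark}
In logarithmic time, the model with $\alpha=1$ has constant coefficients, and its drift is the stationary Ornstein--Uhlenbeck process $e^{-s/2}B^2_{e^s}$, $s\le0$. It is an ordinary Kalman--Bucy model, observed since the infinite past. We do not know whether a non-zero even index always causes the same failure.
\end{remark}

\appendix

\section{}\label{app:A}

We state the classical results used above.

\begin{theorem}[{\cite[Chapters 4 and 5]{Jan}, \cite[Section 1.1]{Nua}}]\label{thm:gauss}
The second quantization $\Gamma(K)$ of a contraction $K$ of a Gaussian Hilbert space acts as $K^{\otimes j}$ on the $j$-th chaos $\mathcal C_j$, and $\Gamma(K)\Gamma(K')=\Gamma(KK')$. Conditioning on a closed subspace is the second quantization of the projection on it. The operator $\Gamma(\frac12)$ is a contraction from $\mathbb L^2$ to $\mathbb L^5$, and on a finite sum of chaoses all $\mathbb L^p$ norms, $p<\infty$, are equivalent.

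If $\Pi_j$ is the projection on $\mathcal C_j$, the double Wiener integral $q:\mathbb S\to\mathcal C_2$ is a linear bijection with
\[
\Gamma(K)q(Y)=q(KYK^*),\quad \E[q(Y)q(Y')]=2\langle Y,Y'\rangle,\quad \Pi_2\big(q(Y)q(Y')\big)=2q(YY'+Y'Y).
\]
\end{theorem}

\begin{theorem}[{\cite{Eke}}]\label{thm:ek}
Let $f$ be bounded and continuous on a complete metric space, and let $f(x_0)\ge\sup f-\delta^2$. There is a point $\hat x$ within $\delta$ of $x_0$ such that $f(x)\le f(\hat x)+\delta\operatorname{dist}(x,\hat x)$ for all $x$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 8.33]{Kec}}]\label{thm:BM}
In the Banach--Mazur game, two players alternately choose the terms of a decreasing sequence of non-empty open subsets of a topological space. If the second player can force the intersection to be contained in a set $A$, then $A$ is comeagre.
\end{theorem}

\section{}\label{app:B}

\subsection{Proofs of the results in Sections \ref{sec:form} and \ref{sec:exist}}

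\begin{proof}[Proof of Lemma \ref{lem:Z}]
Claim (i) holds because $c$ is bounded. Extend $c$ by $0$ after $\bar T$. For $\eta\in[0,T]$ let
\[
\varpi(\eta):=\int_0^{T}\sup_{|x-x'|\le\sqrt\eta}|c(s,x)-c(s,x')|^2ds+4\|c\|_\infty^2\sqrt\eta .
\]
This random variable is bounded and tends to $0$ with $\eta$. If $x,x'$ are $[0,1]$-valued paths with $\int_0^t|x_s-x'_s|\,ds\le\eta$, Markov's inequality gives $\int_0^t|c(s,x_s)-c(s,x'_s)|^2ds\le\varpi(\eta)$. In the setting of (ii), It\^o's isometry thus yields $\log Z^{m_n}_t-\log Z^{m'_n}_t\to0$ in $\mathbb L^1$. Together with (i), this proves (ii).

For (iii), take a finite partition of unity $(\chi_j)$ on $\cP$, subordinate to balls with radius $\eta$ and centres $\mu_j$, and put $\xi_j:=\log Z^{\mu_j}_T$. The variables $\chi_j(m)$ are $\G$-measurable, so they can be moved inside the stochastic integrals. The error in (iii) is then at most a constant times $\E[\varpi(\eta)]^{1/2}$.
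\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
\textit{Step a.} Elementary sequences form an algebra and are uniformly bounded. Coarse sequences are therefore tight. In a continuous function of coarse sequences, we may thus replace the arguments by elementary sequences, and then the function by a polynomial, with a small error in probability. This proves the first claim. Truncation shows in the same way that a uniformly integrable coarse sequence can be approximated by elementary ones in $\limsup_n\|\cdot\|_{\mathbb L^1(\Q)}$.

\smallskip\noindent\textit{Step b.} When conditioning $\xi f_ng_n$ on $\G$ or $\F_t$, we may replace $\xi$ by $\EQ[\xi|\G\vee\F_T]$. This variable is an $\mathbb L^1$-limit of finite sums of products of bounded $\G$-measurable and $\F_T$-measurable variables. By (C1), such factors can be absorbed in $f_n$ and $g_n$. By (C2) and (C3), for $t\in D$ the sequences
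\[
\EQ[f_ng_n|\G]=f_n\EQ[g_n|\G],\qquad \EQ[f_ng_n|\F_t]=\EQ\big[g_n\EQ[f_n|\F_T]\,\big|\,\F_t\big]
\]
belong to $\mathfrak G$ and $\mathfrak F$, respectively. Hence, for every $\Q$-uniformly integrable coarse $(h_n)$, claim (i) holds, and $\EQ[h_n|\G]$ and $\EQ[h_n|\F_t]$ are coarse.

\smallskip\noindent\textit{Step c.} By the Stone--Weierstrass theorem, $(\chi(m_n))$ is coarse for $\chi\in C(\cP)$. Approximating $r(t,\cdot)$ by simple $C(\cP)$-valued variables shows that $(r(t,m_n))$ is coarse. By Lemma \ref{lem:Z}(iii), so is $L_n:=Z^{m_n}_T\,d\pr/d\Q$.

By Lemma \ref{lem:Z}(i), $\pr^{m_n}(A_n)\to0$ if and only if $\Q(A_n)\to0$, also along subsequences. Thus $(L_n)$ is $\Q$-uniformly integrable, and its conditional expectations are bounded away from $0$ in probability. The rest of (ii) follows from Steps a and b and Bayes' formula $\E^{m_n}[h_n|\,\cdot\,]=\EQ[L_nh_n|\,\cdot\,]/\EQ[L_n|\,\cdot\,]$.
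\end{proof}

\subsection{Proof of the remaining result in Section \ref{sec:index}}

\begin{proof}[Proof of Lemma \ref{lem:system}]
\textit{Step a.} Write $\mathbb L^2$ for $\mathbb L^2(\G)$. A \emph{circuit} is a map that sends a tuple $x$ of elements of $\mathbb L^2$ to $\phi_n(\xi,x,y_1,\dots,y_{n-1})$, where
\begin{equation}\label{eq:gates}
y_k=\Gamma_{i_k}\phi_k(\xi,x,y_1,\dots,y_{k-1}),\qquad k<n .
\end{equation}
Here the $\phi_k$ are bounded and Lipschitz, and $\xi$ is a fixed $\G$-measurable vector. Circuits are Lipschitz in $\mathbb L^2$, have ranges bounded in $\mathbb L^\infty$, and are closed under composition.

Call a set of tuples \emph{tame} if the squares of their entries are uniformly integrable. Call a map \emph{computable} if it is a uniform limit of circuits, in $\mathbb L^2$, on each tame subset of its domain. A computable map sends tame sets to tame sets. Compositions of computable maps are computable: approximate the outer map first, and then the inner ones, with an accuracy adapted to the Lipschitz constant of the outer circuit. Uniform limits on bounded sets also preserve computability.

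By truncation, the following are computable: constants, linear combinations, the operators $\Gamma_i$, continuous functions of elements of $\mathcal C_0=\R$, and products of two variables that range in a bounded subset of $\mathbb L^\infty$ or in $\mathcal C_0\oplus\mathcal C_2$. Since $\Gamma_0=\sum_j2^{-j}\Pi_j$, the projections $\Pi_0$ and $\Pi_2$ are norm limits of polynomials in $\Gamma_0$, and are computable too.

\smallskip\noindent\textit{Step b.} Identify $\mathbb S$ with $\mathcal C_2$ through $q$. By Theorem \ref{thm:gauss}, the operations
\[
\langle Y,Y'\rangle,\qquad Y\circ Y':=YY'+Y'Y,\qquad K_iYK_i
\]
are computable. So is $KYK$ for $K=1+M$ with $M\ge0$ of finite rank, because $2MYM=M\circ(M\circ Y)-M^2\circ Y$. By polynomial approximation, so is $Y\varphi(Y)$ for every continuous $\varphi$. In particular, $Y\mapsto u\otimes u$ is computable on $\{\mathsf d<1/4\}$.

Let $\lambda(Y)$ be the operator norm of the positive part $Y_+$. For $k\ge2$,
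\[
\lambda(Y)\le\|Y_+^k\|^{1/k}\le\lambda(Y)^{1-1/k}\|Y\|^{1/k}\le\lambda(Y)+\|Y\|/k .
\]
Hence $\lambda(Y)$ and $\mathsf d(Y)=(\|Y\|^2+1-2\lambda(Y))^{1/2}$ are computable.

\smallskip\noindent\textit{Step c.} We claim that $P=u\otimes u\mapsto Au\star u$ is computable on $\mathbb M$ for every $A\in\mathfrak B$. Let $K$ be one of the operators $K_i$ or $1+M$ of Step b, so that $\langle Ku,u\rangle\ge1/2$. For $v\in H$ and $Y:=K(v\star u)K$,
\[
\langle Y,P\rangle=2\langle Kv,u\rangle\langle Ku,u\rangle,\qquad P\circ Y=\langle Ku,u\rangle\,Kv\star u+\langle Kv,u\rangle\,Ku\star u .
\]
With $v=u$, these identities compute $\langle Ku,u\rangle$ and $Ku\star u$ from $P$. For general $v$, they then compute $Kv\star u$ from $P$ and $v\star u$. The claim follows for products of such operators $K$, and these products span a dense subspace of $\mathfrak B$.

Thus the factor multiplying $\chi_1$ in the definition of $F$ is computable on $\{\mathsf d<1/4\}$. Its approximating circuits are bounded everywhere, and $\chi_1$ vanishes outside this set. Therefore $F$ is computable on $\mathbb S$.

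\smallskip\noindent\textit{Step d.} The map $\Psi(x):=4\,q(F(q^{-1}\Pi_2x))$ is computable on $\mathbb L^2$. Projecting on $\mathcal C_2$ and using Lemma \ref{lem:F}, we get $\|x-\Gamma_0\Psi(x)\|_2\ge\sqrt2/25>1/20$ for all $x$. Let $\ell:=1+\sup_x\|\Psi(x)\|_2$, and let $\mathcal D$ be the image under $\Gamma_0$ of the ball of radius $\ell+1$ in $\mathbb L^2$. The set $\mathcal D$ is bounded in $\mathbb L^5$, hence tame.

Take a circuit $\Psi_1$ within $1/100$ of $\Psi$ on $\mathcal D$. The radial retraction of $\mathbb L^2$ onto the ball of radius $\ell$ is computable on the range of $\Psi_1$, since $\|x\|_2^2=\Pi_0(x^2)$. Take a circuit $\Psi_2$ within $1/100$ of the retraction on that range. The circuit $\Psi_3(x):=\Psi_2(\Psi_1(x))$ is within $1/50$ of $\Psi$ on $\mathcal D$, and all its values have norm at most $\ell+1$.

Hence $\Gamma_0\Psi_3$ maps $\mathbb L^2$ into $\mathcal D$ and moves each point of $\mathcal D$ by more than $3/100$. It is Lipschitz, so it sends any sequence of approximate fixed points to another such sequence, which lies in $\mathcal D$. We conclude that
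\[
\inf_{x\in\mathbb L^2}\|x-\Gamma_0\Psi_3(x)\|_2>0 .
\]

Finally, write $\Psi_3$ in the form \eqref{eq:gates}, rename $x$ as $y_n$, and add the equation $y_n=\Gamma_0\phi_n(\xi,y_n,y_1,\dots,y_{n-1})$. The relations \eqref{eq:gates} are triangular and Lipschitz. If the residuals of all $n$ equations tended to zero, so would $\|y_n-\Gamma_0\Psi_3(y_n)\|_2$, which is impossible. An affine change of the unknowns brings the values of the $\phi_k$ into $[0,1]$. Adding trivial equations $y_k=\Gamma_i0$ makes every index $i$ appear.
\end{proof}

\end{document}
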